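# On the semilocal convergence of a seventh order four step method under a Lipschitz derivative: the best Kantorovich constant in Banach spaces lies in [0.48, 1/2)

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the seventh order four step method of Xiao and Yin in Banach spaces. Let $\eta$ bound the first Newton correction, and let $K$ be a Lipschitz constant of $F'(x_0)^{-1}F'$ on the ball of radius $2\eta$ about the starting point $x_0$. We prove that the method converges, with R-order at least four and explicit error bounds, whenever $K\eta\le0.48$. A three-dimensional example shows that it can break down with $K\eta<1/2$. The condition $K\eta\le0.45$ suffices for any larger number of steps. If only a center-Lipschitz constant $K_0$ is available on that ball, the four step method converges for $K_0\eta\le0.19$. The earlier semilocal criterion for the seventh order method can hold only when $x_0$ is already a solution.

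**Keywords:** Banach space; semilocal convergence; Kantorovich condition; multi-step method.

**MSC:** 49M15, 65J15, 65G99.

## 1. Introduction and Preliminaries

Let $X,Y$ be Banach spaces, $D\subset X$ an open set, and $F:D\to Y$ a continuously Fréchet differentiable operator. We seek a solution $x^*$ of

$$F(x)=0.\tag{1}$$

Given $x_0\in D$, a real parameter $\Omega$ and an integer $m\ge2$, consider the method

$$\begin{aligned}
y_n&=x_n-\Omega F'(x_n)^{-1}F(x_n),\\
v_{n,0}&=x_n-F'(y_n)^{-1}F(x_n),\\
v_{n,j+1}&=v_{n,j}-\left(2F'(y_n)^{-1}-F'(x_n)^{-1}\right)F(v_{n,j}),\qquad 0\le j<m,\\
x_{n+1}&=v_{n,m}.
\end{aligned}\tag{2}$$

For $m=2$ and $\Omega=1/2$ this is the four step method of Xiao and Yin [1], which has order seven for sufficiently smooth $F$. It extends the midpoint method [2] and the method of Sharma and Gupta [3].

Local convergence under conditions on $F'$ was proved in [4]. The semilocal results [5–7] for related methods use the second derivative. Majorizing sequences for multi-step schemes under weaker conditions appear in [8]. The closest work is that of Regmi, Argyros, George and Argyros [9], whose Theorem 1 treats (2) with $m=2$. It assumes center-Lipschitz and Lipschitz conditions on $F'$, a bound $K_1$ on $F'(x_0)^{-1}F'$, and a bound on a scalar majorizing sequence. For $\Omega=1/2$, however, that last assumption fails unless $F(x_0)=0$ (Remark 1).

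The natural benchmark is Kantorovich's condition $K\eta\le1/2$, beyond which (1) may have no solution. It suffices for Newton's method [10] and for the two step Newton method [11]. With $\eta,K_0,K$ as in conditions $(H_1)$–$(H_3)$ below, we obtain the following results, none of which uses $K_1$.

- For $0\le\Omega\le1$, a convergence criterion that consists of finitely many inequalities (Theorem 1).
- For $\Omega=1/2$, the explicit criteria $K\eta\le0.48$ when $m=2$ and $K\eta\le0.45$ for all $m\ge2$, with $K$ taken on the ball of radius $2\eta$ (Theorem 2). The best constant for $m=2$ is strictly below $1/2$ (Example 2).
- For every real $\Omega$, a criterion that uses only a bound on $F'(x_0)^{-1}F'-I$ on a ball (Theorem 3). Its constant is optimal in Hilbert spaces when $\Omega=1/2$ (Example 3). For $m=2$ and $\Omega=1/2$ it leads to the criterion $K_0\eta\le0.19$ (Corollary 1).

The main idea is to compare the first iteration of (2) with the modified Newton method based at $y_0$. This locates $x^*$, and later iterates are then measured from $x^*$. The majorization of the modified Newton method is due to Kantorovich [10]. The separate use of $K_0$ and $K$ follows Argyros [12]. For a criterion in terms of $K_0$ alone for Newton's method, see [13].

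We write $U[x,r]$ for the closed ball with center $x$ and radius $r$. Section 2 contains the results and examples, and Section 3 concludes.

## 2. Convergence

Let $\eta>0$, $0<K_0\le K$ and $0\le\Omega\le1$. Put

$$\delta=\Omega\eta,\qquad e=K_0\delta,\qquad c=\frac{K}{2(1-e)},\qquad t_0=0,\qquad t_1=\frac{(1-\Omega)\eta+K_0\delta^2/2}{1-e},\qquad b_0=c\delta^2,$$

$$t_{j+1}=t_1+ct_j^2,\qquad b_{j+1}=\big[e+(1+e)c(2t_{j+1}+b_j)\big]b_j+e(t_{j+2}-t_{j+1}).\tag{3}$$

If $e<1$ and $4ct_1\le1$, then $t_j$ increases to the smaller root $t^*$ of $t=t_1+ct^2$. In that case put

$$\rho=\delta+t^*,\qquad \beta=1-K_0\rho,\qquad a_1=t^*-t_{m+1}+b_m,\qquad \beta_1=1-K_0(\delta+t_{m+1}+b_m).$$

For $n\ge1$ define

$$\begin{aligned}
\nu_n&=\frac{\Omega Ka_n^2}{2\beta_n},\qquad d_n=(1-\Omega)a_n+\nu_n,\qquad e_n=\frac{K(\Omega a_n+\nu_n)}{\beta_n},\\
\gamma_n&=(1-\Omega)\beta_n+\Omega\beta-K_0\nu_n,\\
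a_{n,0}&=\frac K{\gamma_n}\Big(\frac{\Omega^2+(1-\Omega)^2}{2}a_n+\nu_n\Big)a_n,\\
a_{n,j+1}&=\Big[e_n+\frac{(1+e_n)K}{\gamma_n}\Big(d_n+\frac{a_{n,j}}2\Big)\Big]a_{n,j},\qquad 0\le j<m,\\
a_{n+1}&=a_{n,m},\qquad \beta_{n+1}=\beta-K_0a_{n+1}.
\end{aligned}\tag{4}$$

Finitely many terms of (4) control all the others.

**Lemma 1.** *Suppose that, for some integer $N\ge2$,*

$$e<1,\qquad 4ct_1\le1,\qquad \beta>0,\qquad \beta_n,\gamma_n>0\ \ (1\le n<N),\qquad 5Ka_N\le\beta.\tag{5}$$

*Then for all $n\ge N$ and $0\le j\le m$ we have $\beta_n,\gamma_n>0$, $d_n\le a_N$, $a_{n,j}\le a_N$, and*

$$a_n\le\frac{\beta}{2K}\Big(\frac{2Ka_N}{\beta}\Big)^{(m+2)^{n-N}}.\tag{6}$$

**Proof.** Let $n\ge N$ and suppose that $\varepsilon=Ka_n/\beta\le1/5$. Since $K_0\le K$, we find successively

$$\beta_n\ge0.8\beta,\qquad \nu_n\le\tfrac18\Omega a_n,\qquad d_n\le(1-\tfrac78\Omega)a_n,\qquad \gamma_n=\beta-K_0d_n\ge0.8\beta,$$

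$$e_n\le1.41\,\Omega\varepsilon\le0.3,\qquad a_{n,0}\le0.8\,\varepsilon a_n\le0.16\,a_n.$$

As long as $a_{n,j}\le0.16\,a_n$, the square bracket in (4) is at most

$$1.41\,\Omega\varepsilon+\frac{1.3}{0.8}\Big(1.08-\frac78\Omega\Big)\varepsilon\le2\varepsilon<1.$$

So $a_{n,j}$ is nonincreasing in $j$, and $a_{n+1}\le(2\varepsilon)^{m+1}a_n$. Equivalently, $2Ka_{n+1}/\beta\le(2Ka_n/\beta)^{m+2}$. Induction on $n$ completes the proof. □

When (5) holds, set

$$R=\rho+\max\{b_j,\ d_n,\ a_{n,j}:\ 0\le j\le m,\ 1\le n<N\}.$$

**Lemma 2.** *Let $\Omega=1/2$ and $K_0=K$. Then (5) holds and $R\le2\eta$ in each of the following cases:*

*(i) $m=2$, $K\eta=0.48$ and $N=3$;*

*(ii) $m\ge2$, $K\eta=0.45$ and $N=2$.*

**Proof.** By scaling we may take $K=1$.

(i) Here $\delta=e=0.24$, $c=1/1.52$, $t^*=0.56$, $\rho=0.8$ and $\beta=0.2$. From (3),

$$t_1=0.35368\ldots,\qquad t_2=0.43598\ldots,\qquad t_3=0.47873\ldots,$$

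$$b_0=0.03789\ldots,\qquad b_1=0.05188\ldots,\qquad b_2=0.06181\ldots.$$

Hence $a_1\le0.1431$ and $\beta_1\ge0.2194$. The formulas (4) are monotone in each variable. We may therefore round $\beta_n,\gamma_n$ down and all other quantities up, which gives Table 1.

**Table 1.** Bounds for (4) in case (i)

| $n$ | $a_n$ | $\beta_n$ | $\nu_n$ | $d_n$ | $e_n$ | $\gamma_n$ | $a_{n,0}$ | $a_{n,1}$ | $a_{n,2}$ |
|---|---|---|---|---|---|---|---|---|---|
| 1 | 0.1431 | 0.2194 | 0.0234 | 0.0950 | 0.4330 | 0.1863 | 0.0455 | 0.0610 | 0.0853 |
| 2 | 0.0853 | 0.1147 | 0.0159 | 0.0586 | 0.5109 | 0.1414 | 0.0225 | 0.0283 | 0.0365 |

Thus $5a_3\le0.1825<\beta$ and $R\le0.895<2\eta$.

(ii) Here $\delta=e=0.225$, $c=1/1.55$, $\beta=\sqrt{0.1}$, and

$$t_1=0.32298\ldots,\qquad t_2=0.39028\ldots,\qquad t^*=0.45877\ldots,\qquad b_0=0.03266\ldots.$$

We claim that

$$b_j\le0.025+e(t_{j+1}-t_1)\qquad(j\ge1).\tag{7}$$

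For $j=0$ the square bracket in (3) is below $0.762$. Since $0.762\,b_0<0.025$, (7) holds for $j=1$. If (7) holds for some $j$, then $b_j\le0.025+e(t^*-t_1)\le0.0556$. The bracket is then at most $e+(1+e)c(2t^*+0.0556)<0.995$, and (7) follows for $j+1$.

By (7) and $t_2\le t_{m+1}\le t^*$,

$$a_1\le t^*-t_2+0.025+e(t_2-t_1)\le0.1087,\qquad \beta_1\ge\beta-0.0556\ge0.2606.$$

Hence $\nu_1\le0.0114$, $d_1\le0.0658$, $e_1\le0.2525$, $\gamma_1\ge0.277$ and $a_{1,0}\le0.0152$. While $a_{1,j}\le0.0152$, the bracket in (4) is below $0.6$. So $a_{1,j}\le0.0152$ for all $j$. Therefore $5a_2<\beta$ and $R\le\rho+0.0658<2\eta$. □

We use the following conditions $(H)$.

$(H_1)$ $F'(x_0)^{-1}\in\mathcal L(Y,X)$ and $\|F'(x_0)^{-1}F(x_0)\|\le\eta$, where $\eta>0$.

$(H_2)$ $\|F'(x_0)^{-1}(F'(v)-F'(x_0))\|\le K_0\|v-x_0\|$ for all $v$ in a closed ball $U\subset D$ centered at $x_0$.

$(H_3)$ $\|F'(x_0)^{-1}(F'(v)-F'(w))\|\le K\|v-w\|$ for all $v,w\in U$.

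$(H_4)$ $0\le\Omega\le1$, $0<K_0\le K$, and (5) holds.

$(H_5)$ $U[x_0,R]\subset U$.

Method (2) does not change when $F$ is replaced by $F'(x_0)^{-1}F$. In all proofs we therefore assume $Y=X$ and $F'(x_0)=I$. Then $(H_2)$ and the Banach lemma give

$$\|F'(v)^{-1}\|\le\frac1{1-K_0\|v-x_0\|}\qquad\text{if }v\in U,\ K_0\|v-x_0\|<1.\tag{8}$$

**Theorem 1.** *Under conditions $(H)$, method (2) is well defined, all its points lie in $U[x_0,R]$, and $x_n$ converges to a solution $x^*\in U[x_0,\rho]$ of (1). Moreover,*

$$\|x_n-x^*\|\le a_n\qquad(n\ge1).$$

*By (6), the R-order of convergence is at least $m+2$.*

**Proof.** *Existence of $x^*$.* We have $\|y_0-x_0\|\le\delta$. Put $A=F'(y_0)$ and $E=I-A$, so that $\|E\|\le e$ and $\|A^{-1}\|\le1/(1-e)$. Define $S(v)=v-A^{-1}F(v)$. By $(H_3)$, $\|S'(v)\|\le2c\|v-y_0\|$ on $U$. Integration along a segment gives

$$\|S(v)-S(w)\|\le c\big(\|v-y_0\|+\|w-y_0\|\big)\|v-w\|\qquad(v,w\in U).\tag{9}$$

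Let $u_0=y_0$ and $u_{j+1}=S(u_j)$. Since

$$F(y_0)=(1-\Omega)F(x_0)+\int_0^1\big(F'(x_0+\theta(y_0-x_0))-I\big)(y_0-x_0)\,d\theta,$$

condition $(H_2)$ gives $\|u_1-u_0\|\le t_1$. By (9) and induction, for $j\ge1$ we have $\|u_j-y_0\|\le t_j$ and

$$\|u_{j+1}-u_j\|\le c(t_j^2-t_{j-1}^2)=t_{j+1}-t_j.$$

Hence $u_j$ converges to a fixed point $x^*$ of $S$, which solves (1), and

$$\|x^*-u_j\|\le t^*-t_j,\qquad \|x^*-x_0\|\le\rho.\tag{10}$$

*The first iteration.* Write $v_j=v_{0,j}$. We claim that

$$\|v_j-u_{j+1}\|\le b_j\qquad(0\le j\le m).\tag{11}$$

Note that (11) implies $\|v_j-x_0\|\le\delta+t_{j+1}+b_j\le R$.

Since $v_0=S(x_0)$ and $u_1=S(y_0)$, inequality (9) gives (11) for $j=0$. Next, $2A^{-1}-I=(I+E)A^{-1}$, so $v_{j+1}=(I+E)S(v_j)-Ev_j$. Consequently

$$v_{j+1}-u_{j+2}=(I+E)\big(S(v_j)-S(u_{j+1})\big)-E(v_j-u_{j+1})+E(u_{j+2}-u_{j+1}).$$

If (11) holds for $j$, the three terms have norms at most $(1+e)c(2t_{j+1}+b_j)b_j$, $eb_j$ and $e(t_{j+2}-t_{j+1})$. Their sum is $b_{j+1}$, which proves (11).

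Taking $j=m$ in (11) and using (10), we obtain the case $n=1$ of

$$x_n\in U[x_0,R],\qquad\|x_n-x^*\|\le a_n,\qquad 1-K_0\|x_n-x_0\|\ge\beta_n.\tag{12}$$

*The later iterations.* Assume (12) for some $n\ge1$. By (5) and Lemma 1, $\beta_n$ and $\gamma_n$ are positive, and $\rho+d_n$ and $\rho+a_{n,j}$ do not exceed $R$. For $v\in U$ put

$$J(v)=\int_0^1F'(v+\theta(x^*-v))\,d\theta,\qquad\text{so that}\qquad F(v)=J(v)(v-x^*).$$

Let $B_n=F'(x_n)$. By (8), $\|B_n^{-1}\|\le1/\beta_n$. Therefore the vector

$$y_n-\big((1-\Omega)x_n+\Omega x^*\big)=\Omega B_n^{-1}\big(B_n-J(x_n)\big)(x_n-x^*)\tag{13}$$

has norm at most $\nu_n$. It follows that

$$\|y_n-x^*\|\le d_n,\qquad\|y_n-x_n\|\le\Omega a_n+\nu_n,\qquad 1-K_0\|y_n-x_0\|\ge\gamma_n.$$

So $y_n\in U[x_0,R]$, and $A_n=F'(y_n)$ satisfies $\|A_n^{-1}\|\le1/\gamma_n$.

By (13), the point $x_n+\theta(x^*-x_n)$ is within $|\theta-\Omega|a_n+\nu_n$ of $y_n$. Also $\int_0^1|\theta-\Omega|\,d\theta=(\Omega^2+(1-\Omega)^2)/2$. Hence the identity

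$$v_{n,0}-x^*=A_n^{-1}\big(A_n-J(x_n)\big)(x_n-x^*)\tag{14}$$

gives $\|v_{n,0}-x^*\|\le a_{n,0}$.

Put $E_n=B_n^{-1}(B_n-A_n)$. Then $\|E_n\|\le e_n$ and $2A_n^{-1}-B_n^{-1}=(I+E_n)A_n^{-1}$. Thus

$$v_{n,j+1}-x^*=\Big[-E_n+(I+E_n)A_n^{-1}\big(A_n-J(v_{n,j})\big)\Big](v_{n,j}-x^*).$$

If $\|v_{n,j}-x^*\|\le a_{n,j}$, then $v_{n,j}\in U[x_0,R]$ and $\|A_n-J(v_{n,j})\|\le K(d_n+a_{n,j}/2)$. Hence $\|v_{n,j+1}-x^*\|\le a_{n,j+1}$.

We conclude that $\|x_{n+1}-x^*\|\le a_{n+1}$ and $\|x_{n+1}-x_0\|\le\rho+a_{n+1}$. This gives (12) for $n+1$. Finally, $a_n\to0$ by (6). □

Our main result is the explicit form of Theorem 1.

**Theorem 2.** *Let $\Omega=1/2$. Suppose that $(H_1)$ holds and that $(H_3)$ holds on $U=U[x_0,2\eta]\subset D$. Suppose also that either*

*(i) $m=2$ and $K\eta\le0.48$, or*

*(ii) $m\ge2$ and $K\eta\le0.45$.*

*Then method (2) is well defined, stays in $U$, and converges to the only solution $x^*$ of (1) in $U$. In case (i),*

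$$\|x_1-x^*\|\le0.3\,\eta,\qquad\|x_2-x^*\|\le0.18\,\eta,\qquad\|x_n-x^*\|\le0.21\,\eta\,(0.365)^{4^{n-3}}\quad(n\ge3).$$

*In case (ii), $\|x_n-x^*\|\le0.36\,\eta\,(0.1)^{(m+2)^{n-2}}$ for $n\ge2$.*

**Proof.** Condition $(H_3)$ remains true when $K$ is increased, and it implies $(H_2)$ with $K_0=K$. So we may assume that $K_0=K$ and that $K\eta$ equals $0.48$ or $0.45$, respectively. Lemma 2 then gives $(H_4)$ and $(H_5)$, and Theorem 1 applies.

The error bounds follow from (6), with Table 1 in case (i) and with $Ka_2\le0.0152$ in case (ii). Since $\|I-F'(v)\|\le2K\eta<1$ on the convex set $U$, the operator $F$ is injective there. □

Next we drop $(H_3)$ and allow any real $\Omega$. For $0<q<1$ put $p=q/(1-q)$, $\kappa=|\Omega|+|1-\Omega|$, and

$$\lambda=\begin{cases}4p&\text{if $X$ is a Hilbert space},\\(4+2q)p&\text{otherwise},\end{cases}\qquad\Lambda=2p\lambda^m.$$

**Theorem 3.** *Suppose that $(H_1)$ holds, that $\Lambda<1$, and that*

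$$\|F'(x_0)^{-1}(F'(v)-F'(x_0))\|\le q\tag{15}$$

*on the ball $U[x_0,(1+\kappa)\eta/(1-q)]\subset D$. Then method (2) is well defined, stays in this ball, and converges to a solution $x^*$ of (1), with*

$$\|x_n-x^*\|\le\frac{\Lambda^n\eta}{1-q}.$$

*For $m=2$, the condition $\Lambda<1$ holds whenever $q\le0.2265$. In a Hilbert space, for any $m\ge2$, it is equivalent to*

$$q<q_m:=\big(1+2^{(2m+1)/(m+1)}\big)^{-1}.$$

**Proof.** The map $v\mapsto v-F(v)$ is a $q$-contraction of $U[x_0,\eta/(1-q)]$ into itself, so this ball contains a solution $x^*$. It suffices to prove the following assertion.

$(*)$ *If $\|x_n-x^*\|\le a$ and (15) holds on $U[x^*,\kappa a]\subset D$, then the iteration from $x_n$ is well defined, its points lie in that ball, and $\|x_{n+1}-x^*\|\le\Lambda a$.*

Let $A,B,J$ be operators within distance $q$ of $I$. Then $\|A^{-1}-I\|\le p$ and $\|A^{-1}(A-J)\|\le2p$, and likewise for $B$. Put $M=2A^{-1}-B^{-1}$. The identity

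$$I-MJ=(I-J)-2(A^{-1}-I)J+(B^{-1}-I)J\tag{16}$$

gives $\|I-MJ\|\le q+3p(1+q)=(4+2q)p$.

If $X$ is a Hilbert space, let $\tau=1/(1-q^2)$. For $\zeta=A^{-1}\xi$ we have $\|\zeta-\xi\|\le q\|\zeta\|$. Squaring and completing the square gives $\|\zeta-\tau\xi\|\le q\tau\|\xi\|$. The same holds for $B$, so $\|M-\tau I\|\le3q\tau$. Therefore

$$\|I-MJ\|\le\tau\|(I-J)-q^2I\|+3q\tau(1+q)\le4p.$$

In both cases $\|I-MJ\|\le\lambda$.

Since $\lambda\ge4p$, the condition $\Lambda<1$ forces $2p<1$. Hence $2p\lambda^j\le\max\{2p,\Lambda\}<1$ for $0\le j\le m$. Identity (13) now gives $\|y_n-x^*\|\le\kappa a$, and (14) gives $\|v_{n,0}-x^*\|\le2pa$. Each correction multiplies the error by an operator of the form $I-MJ$, so $\|v_{n,j}-x^*\|\le2p\lambda^ja\le a$. This proves $(*)$.

For $m=2$ we have $\Lambda\le8q^3(2+q)^2/(1-q)^3$. This bound increases with $q$ and is below $0.996$ at $q=0.2265$. In a Hilbert space $\Lambda=2^{2m+1}p^{m+1}$, which gives the last claim. □

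**Corollary 1.** *Let $m=2$ and $\Omega=1/2$. Suppose that $(H_1)$ and $(H_2)$ hold with $U=U[x_0,2\eta]\subset D$ and $K_0\eta\le0.19$. Then method (2) is well defined and converges to a solution of (1).*

**Proof.** After increasing $K_0$ and rescaling the norm, we may assume $K_0=1$ and $\eta=0.19$. Let $r=1-\sqrt{0.62}<0.2126$, so that $\eta+r^2/2=r$. The map $v\mapsto v-F(v)$ is a contraction of $U[x_0,r]$ into itself. Its fixed point $x^*$ satisfies $\|x^*-x_0+F(x_0)\|\le r^2/2<0.0226$.

Since $\|F'(y_0)^{-1}-I\|\le0.095/0.905<0.105$, we get $\|v_{0,0}-x_0\|\le0.21$ and $\|v_{0,0}-x^*\|\le0.0426$. By (16) with $B=I$, a correction from a point of $U[x_0,0.24]$ multiplies the error by at most $0.24+0.21\cdot1.24<0.51$.

Thus $\|v_{0,1}-x^*\|\le0.0218$, so $v_{0,1}\in U[x_0,0.24]$, and then $\|x_1-x^*\|\le0.0112$. Condition (15) holds on $U[x^*,0.0112]$ with $q=0.2265$, and $\kappa=1$. Hence $(*)$ applies for all $n\ge1$. □

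The usual argument, as in [9, Proposition 1], gives uniqueness in the setting of Theorem 1.

**Proposition 1.** *Suppose that $(H_1)$ and $(H_2)$ hold. If $x^*,\tilde x\in U$ solve (1) and $K_0(\|x^*-x_0\|+\|\tilde x-x_0\|)<2$, then $\tilde x=x^*$.*

**Proof.** By $(H_2)$, $\|I-J(\tilde x)\|\le\frac{K_0}2(\|x^*-x_0\|+\|\tilde x-x_0\|)<1$. So $J(\tilde x)$ is invertible, while $J(\tilde x)(\tilde x-x^*)=0$. □

**Remark 1.** (1) In this item only, $x_n,y_n,z_n,p_n,q_n$ denote the scalar sequences of [9]. Theorem 1 there requires $K_0y_n<1$ and $K_0x_{n+1}<1$ for all $n$. Evaluating the bound $K_1$ at the starting point shows that $K_1\ge1$. The recurrences of [9] give

$$y_{n+1}-x_{n+1}\ge K_1(x_{n+1}-y_n)+K_1|1-1/\Omega|\,(y_n-x_n).$$

For $\Omega=1/2$, induction yields $z_n-y_n\ge y_n-x_n$, then $p_n,q_n\ge0$ and $x_{n+1}\ge z_n$, and finally $y_{n+1}-x_{n+1}\ge2(y_n-x_n)$. So the criterion fails unless the starting point solves (1).

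For general $\Omega$, the definitions of $p_n,q_n$ in [9] contain the factor $1-1/|\Omega|$, whereas estimates (12) and (15) of that paper use $1+1/|\Omega|$. With the latter factor, $x_{n+1}-y_n\ge p_n\ge y_n-x_n$. The differences $y_n-x_n$ then never decrease, and the same conclusion holds for every $\Omega\ne0$.

(2) Condition $(H_3)$ is the ordinary Lipschitz condition of [9, Remark 1]. The main hypothesis in [9] is stated only for a point and its Newton iterate, but the proof there applies it to other pairs as well.

**Example 1.** Let $F(s)=s^3-w$ with $0<w<1$ and $x_0=1$. This equation is treated in [9] for $w=0.98$ and $\Omega=1$. We may take $\eta=(1-w)/3$ and $K=2(1+2\eta)$ on $U[1,2\eta]$. Then $K\eta<0.48$ for all $w\in[0.47,1)$, so the seventh order method converges for all these $w$.

**Example 2 (breakdown with $K\eta<1/2$).** Let $m=2$, $\Omega=1/2$, and let $X=Y=\mathbb R^3$ carry the maximum norm. Put $\varphi(s)=-(1-s)^2/2$ and $s_+=\max\{s,0\}$. Define

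$$\begin{aligned}
F_1(s,t,r)&=\varphi(s)+\tfrac14\big(s+t-\tfrac{13}{10}\big)_+^2,\\
F_2(s,t,r)&=\varphi(t)+\tfrac14\big(s+t-\tfrac12\big)_+^2+\tfrac14(s-t)_+^2,\\
F_3(s,t,r)&=\varphi(r)+\tfrac18(r-s)^2-g(r-s).
\end{aligned}$$

Here $g$ is a smooth function, chosen below, with compact support in $(0,1/2160)$ and $|g''|\le1/4$. At $x_0=0$ we have $F'(x_0)=I$ and $F(x_0)=-\frac12(1,1,1)$.

*The Lipschitz constant.* Each component has the form $\varphi(\xi)+\psi_1(\xi+\zeta)+\psi_2(\xi-\zeta)$, where $\xi,\zeta$ are two of the coordinates and the difference quotients of $\psi_1',\psi_2'$ lie in $[0,1/2]$. The change of its derivative under an increment $(\xi_1,\zeta_1)$, applied to a vector $(\xi_2,\zeta_2)$, therefore equals

$$-\xi_1\xi_2+a(\xi_1+\zeta_1)(\xi_2+\zeta_2)+b(\xi_1-\zeta_1)(\xi_2-\zeta_2)$$

for some $a,b\in[0,1/2]$. On pairs of vertices of the square $[-1,1]^2$, this bilinear form takes only the values $\pm1$, $\pm(4a-1)$ and $\pm(4b-1)$. Hence $(H_3)$ holds on all of $X$ with $K=1$.

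*The first iteration.* We find $y_0=\frac14(1,1,1)$, $F'(y_0)=\frac34I$ and $v_{0,0}=\frac23(1,1,1)$. The correction operator is $\frac53I$, and

$$F(v_{0,0})=\big(-\tfrac1{18}+\tfrac1{3600},\ \tfrac{17}{144},\ -\tfrac1{18}\big),\qquad v_{0,1}=\tfrac1{2160}(1639,\,1015,\,1640).$$

Introduce the coordinates $\alpha=1-s$, $\chi=s+t-\frac54$ and $\omega=r-s$. On the region $\Pi=\{0<\alpha<\frac14,\ |\chi|<\frac1{20}\}$ we have $s>t$ and $\frac12<s+t<\frac{13}{10}$. Hence, on $\Pi$,

$$(-F_1,\ F_1+F_2,\ F_3-F_1)=\big(\tfrac12\alpha^2,\ \tfrac34\chi,\ \alpha\omega-\tfrac38\omega^2-g(\omega)\big).\tag{17}$$

By affine invariance, we may compute with the right side of (17) while the points stay in $\Pi$.

The point $v_{0,1}$ has $(\alpha,\chi,\omega)=\frac1{2160}(521,-46,1)$ and lies in $\Pi$. The last correction sends these coordinates to

$$\big(\alpha-\tfrac56\alpha^2,\ -\tfrac14\chi,\ \omega-\tfrac53(\alpha-\tfrac38\omega)\omega\big).$$

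So $x_1\in\Pi$. Its coordinates $\alpha_1,\omega_1$ do not depend on $g$, and they satisfy $0<\omega_1<1/2160$ and $0<\theta_1:=\omega_1/\alpha_1<4/3$.

*The choice of $g$.* Let $g_0$ be smooth, supported in $(0.22,0.26)$, with $g_0(13/54)=1$. Choose $0<\sigma\le1/50$ with $\sigma\max|g_0''|\le1/4$. Put

$$\mu=\tfrac{13}{54}-\tfrac56\big(\tfrac{13}{54}\big)^2=0.1924\ldots,\qquad\theta_{n+1}=\min\{\theta_n+\sigma\theta_n^2,\ \tfrac43\}.$$

There is a first index $L\ge2$ with $\theta_L=4/3$. Define

$$\alpha_n=\mu^{n-1}\alpha_1,\qquad\omega_n=\theta_n\alpha_n,\qquad k_n=\frac{3\mu}5\Big(1-\frac34\theta_n\Big)\frac{\theta_{n+1}-\theta_n}{\theta_n^2},$$

$$g(\omega)=\sum_{n=1}^{L-1}k_n\omega_n^2\,g_0(\omega/\omega_n).$$

For $n<L$ we have $0<k_n<\sigma$ and $\omega_{n+1}\le\mu(1+4\sigma/3)\omega_n<0.2\,\omega_n$. So the summands have disjoint supports in $(0,\omega_1)$, and $|g''|\le1/4$.

*The later iterations.* Suppose that $1\le n<L$ and that $x_n\in\Pi$ has $(\alpha,\omega)=\pi_n:=(\alpha_n,\omega_n)$. The coordinate $\chi$ is halved at $y_n$ and vanishes from $v_{n,0}$ on.

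Off the support of $g$, the other two components of (17) form a homogeneous quadratic map $G$, with

$$G'(\alpha,\omega)=\begin{pmatrix}\alpha&0\\ \omega&\alpha-\frac34\omega\end{pmatrix},\qquad G'(\pi)\pi=2G(\pi).$$

The numbers $\omega_n$, $\frac34\omega_n$ and $\frac13\omega_n$ lie off that support. Hence the correction operator in these two coordinates is $\frac53G'(\pi_n)^{-1}$, and the points $y_n$, $v_{n,0}$, $v_{n,1}$ have coordinates $\frac34\pi_n$, $\frac13\pi_n$, $\frac{13}{54}\pi_n$. All of them lie in $\Pi$.

At $v_{n,1}$ the function $g$ takes the value $k_n\omega_n^2$. So $x_{n+1}$ lies in $\Pi$ and has coordinates

$$\mu\pi_n+\Big(0,\ \frac{5k_n\omega_n^2}{3(\alpha_n-\frac34\omega_n)}\Big)=\pi_{n+1}.$$

By induction, $x_L$ satisfies $\alpha_L=\frac34\omega_L$. Thus $F'(x_L)$ is singular while $F(x_L)\ne0$, and the method breaks down.

*Passing below $1/2$.* Replace $F$ by $F+\varepsilon(1,1,1)$, and let the coefficient $k_{L-1}$ in $g$ vary in a small interval about its value. The point $x_L$ and the number $\det F'(x_L)$ depend continuously on $(\varepsilon,k_{L-1})$, because all earlier derivatives are invertible.

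For $\varepsilon=0$, the last displayed formula shows that this determinant changes sign on the interval. The same is then true for small $\varepsilon>0$, so the determinant vanishes for some value of $k_{L-1}$. For the resulting operator, $K\eta=\frac12-\varepsilon$ and the method breaks down.

**Example 3 (the constant $q_m$ is optimal).** Let $X=Y=\mathbb R$, $\Omega=1/2$ and $q>q_m$. Write $k=q_m$, so that $k<1/4$. Put $x_0=k^{-(m+1)}$ and $y_0=(1-k)x_0/2$.

Take a smooth compactly supported $g$ with $g(0)=0$, $g'(0)=-1$ and $-1\le g'\le(q-k)/(2k)$. For small $r>0$ let $g_r(s)=rg(s/r)$, and define

$$F(s)=(1+k)s+kg_r(s-x_0)+kg_r(s-y_0)+2kg_r(s-\tfrac12)+2kg_r(s+\tfrac12).$$

Then $|F'-1|\le q$ on $\mathbb R$, $F'(x_0)=F'(y_0)=1$, and $F'(\pm\frac12)=1-k$. For small $r$, the equality $F(s)=(1+k)s$ holds at each of the finitely many points below, and $F'(\pm1)=1+k$.

The first iteration produces $y_0$ and $v_{0,j}=(-k)^{j+1}x_0$, so $|x_1|=1$. Suppose that $|x_n|=1$. Since $4k/(1-k)=2^{1/(m+1)}$, we get

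$$y_n=\tfrac12x_n,\qquad v_{n,j}=\tfrac12\big(-2^{1/(m+1)}\big)^{j+1}x_n.$$

Hence $|x_n|=1$ for all $n\ge1$, although the only zero of $F$ is $0$. So $q_m$ cannot be replaced by a larger number in the Hilbert space case of Theorem 3. For the four step method, $q_2=0.2395\ldots$

## 3. Conclusion

Let $h^*$ be the supremum of the numbers $h$ with the following property: in all Banach spaces, conditions $(H_1)$, $(H_3)$ on $U[x_0,2\eta]\subset D$, and $K\eta\le h$ imply that the seventh order four step method is well defined and converges to a solution. Theorem 2 and Example 2 give

$$0.48\le h^*<\tfrac12 .$$

The method therefore converges on at least 96% of Kantorovich's range of $K\eta$, but not on all of it. We have not determined $h^*$ exactly, nor whether $K\eta\le1/2$ suffices in Hilbert spaces. The R-order proved here under a Lipschitz derivative is at least four, while the order seven of [1] was obtained under additional smoothness.
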